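# On the Convergence of Decentralized Kernel PCA with Projection Consensus Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the ADMM-type algorithm of He, Yang, Shi and Huang for kernel PCA on a network without a fusion center. Their main theorem asserts that the augmented Lagrangian decreases by a specified amount at every iteration. We show that the theorem is false. For every penalty that it allows on a triangle with one sample per node, there are Gaussian-kernel data on which the Lagrangian strictly increases at every iteration after the first. On a cycle of twelve nodes, the Lagrangian need not converge at all. We then give short proofs of two replacements for the unchanged algorithm. The first is a corrected inequality, which holds for all data and networks under a weaker condition on the penalty, and is an equality when no normalization occurs. The second gives convergence once the penalty exceeds a threshold involving a spectral gap. In that regime, however, the local solutions tend to zero.

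**Index Terms.** Kernel PCA, decentralized optimization, ADMM, convergence, counterexample.

## 1 Introduction

Kernel principal component analysis (kPCA, [2]) looks for the direction of largest variance in a feature space. For data $X$ and a feature map $\phi$, the problem is

$$
\min_u\ -\|u^\top\phi(X)\|^2\qquad\text{s.t.}\quad\|u\|=1. \tag{1}
$$

When the samples are spread over a network, a node can only represent directions in the span of its own features. He, Yang, Shi and Huang [1] therefore ask each local solution to be the projection of a shared direction. They solve the resulting problem by a variant of the alternating direction method of multipliers (ADMM). Their convergence guarantee, [1, Theorem 2], is a descent inequality for the augmented Lagrangian $\mathcal L$, restated as (7) below.

Our aim was to simplify the proof of that theorem. **It cannot be proved at its stated strength, because it is false.** Changing its constants does not restore descent. We prove corrected statements instead, and our contributions are as follows.

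- We disprove [1, Theorem 2], as well as the monotonicity and convergence of $\mathcal L$ deduced from it. The examples can be checked by hand.
- We prove the correct one-step inequality. It has two additional terms, and neither can be removed. The proof uses a one-line lemma and Pythagoras' theorem, with no surrogate objective, singular value decomposition or case distinction.
- We recover the qualitative claim that $\mathcal L$ converges for all large penalties. This holds on every connected network when the kernel is strictly positive definite and the samples are distinct.

Section 2 discusses earlier work. Sections 3 and 4 describe the model and the algorithm. Section 5 contains the convergence analysis, Section 6 the counterexamples, and Section 7 the conclusion.

## 2 Related Works

The closest work is [1], which we cite in its arXiv version of November 2022. We know of no earlier correction or alternative proof of its convergence theorem.

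The analysis in [1] follows Hong, Luo and Razaviyayn [3], who treat nonconvex consensus problems with one global variable. They split the change of the Lagrangian among the three updates and express the multiplier through a gradient. Our Theorem 1 uses both ideas. Its threshold, twice the relevant Lipschitz constant, agrees with those of [3] and of Themelis and Patrinos [4]. What we add is the appropriate potential for this algorithm and the exact remainder caused by the network.

On general graphs, it is known that a suitable penalty may depend on the spectrum of the graph; see Hong [5]. For other constrained nonconvex problems, conditions for the convergence of ADMM and examples of its failure are given in [6], [7].

Our Theorem 2 adapts the classical Fejér estimate for Douglas–Rachford splitting [8], [9]. The idea of offsetting weak convexity by strong convexity in that method appears in [10], [11]. All proofs below are self-contained.

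## 3 The Projection Consensus Constraints

### 3.1 Problem Background and Notations

The network is undirected and has $J\ge2$ nodes. Node $j$ has neighbor set $\Omega_j$, of size $d_j\ge1$, and self-loops are allowed. Its features are unit vectors and form the columns of $\Phi_j=\phi(X_j)$. As in [1], the kernel matrix $K_j=\Phi_j^\top\Phi_j$ is invertible.

Let $\lambda_j$ be the largest eigenvalue of $K_j$, let $V_j$ be the column space of $\Phi_j$, and let $P_j=\Phi_jK_j^{-1}\Phi_j^\top$ be the orthogonal projection onto $V_j$. All iterates lie in the finite-dimensional space $\mathcal H=\sum_jV_j$. For a sequence $x^t$, we write $\Delta x=x^{t+1}-x^t$.

### 3.2 The Consensus Model

The model of [1] minimizes $-\sum_j\|w_j^\top\Phi_j\|^2$ subject to $w_j=P_jz_j$, $\|z_j\|=1$, and $z_j=z_q$ for $q\in\Omega_j$. On a connected network, all $z_j$ equal one vector $z$. Since $P_j\Phi_j=\Phi_j$, the objective is then $-\|z^\top\phi(X)\|^2$, so an optimal $z$ solves (1). This proves the equivalence result [1, Theorem 1], which our counterexamples do not affect.

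## 4 Decentralized Algorithm for kPCA

### 4.1 Algorithm

The algorithm of [1] treats the relaxed constraints $\Phi_j\alpha_j=P_jz_q$ for $q\in\Omega_j$ and $\|z_q\|\le1$. It has a penalty $\rho>0$ and multipliers $\eta_{jq}$. Starting from arbitrary $\alpha_j^0$ and $\eta_{jq}^0=0$, it iterates [1, (10)–(13)]

$$
\begin{aligned}
\hat z_q^t&=\frac1{d_q}\sum_{j\in\Omega_q}\Big(\Phi_j\alpha_j^t+\frac1\rho P_j\eta_{jq}^t\Big),\qquad
z_q^t=\frac{\hat z_q^t}{\max\{1,\|\hat z_q^t\|\}},\\
\alpha_j^{t+1}&=(\rho d_jK_j-2K_j^2)^{-1}\Phi_j^\top\sum_{q\in\Omega_j}(\rho z_q^t-\eta_{jq}^t),\\
\eta_{jq}^{t+1}&=\eta_{jq}^t+\rho\,(\Phi_j\alpha_j^{t+1}-P_jz_q^t).
\end{aligned}\tag{2}
$$

In particular, $\eta_{jq}^t\in V_j$. We say that *no normalization occurs* at time $t$ if $\|\hat z_q^t\|\le1$ for all $q$.

To remove the indices, consider families $x=(x_{jq})$ of vectors in $\mathcal H$, indexed by the ordered pairs with $q\in\Omega_j$, and put $\|x\|^2=\sum\|x_{jq}\|^2$. The variables become the families

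$$
w_{jq}=\Phi_j\alpha_j,\qquad z_{jq}=z_q,\qquad y_{jq}=\eta_{jq}/\rho.
$$

Define three orthogonal projections by

$$
(Px)_{jq}=P_jx_{jq},\qquad
(Qx)_{jq}=\frac1{d_j}\sum_{l\in\Omega_j}P_jx_{jl},\qquad
(Rx)_{jq}=\frac1{d_q}\sum_{l\in\Omega_q}x_{lq}.
$$

They satisfy $PQ=QP=Q$, $Qw=w$, $Rz=z$ and $Py=y$. Let $\mathcal W$ be the range of $Q$, and let $\mathcal B$ be the convex set of families with $x=Rx$ and all $\|x_{jq}\|\le1$. Finally, put

$$
(Ax)_{jq}=\frac{2}{\rho d_j}\Phi_j\Phi_j^\top(Qx)_{jq},\qquad
\rho_*=4\max_j\frac{\lambda_j}{d_j}.
$$

Then $A=QAQ\succeq0$ and $\|A\|=\rho_*/(2\rho)$.

Multiply the linear system for $\alpha_j^{t+1}$ by $\Phi_jK_j^{-1}/(\rho d_j)$. With $\Pi_{\mathcal B}$ denoting projection onto $\mathcal B$, iteration (2) becomes

$$
z^t=\Pi_{\mathcal B}(w^t+y^t),\qquad
(I-A)w^{t+1}=Q(z^t-y^t),\qquad
y^{t+1}=y^t+w^{t+1}-Pz^t. \tag{3}
$$

Since $\frac\rho2\langle w,Aw\rangle=\sum_j\|K_j\alpha_j\|^2$, the augmented Lagrangian [1, (8)] is

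$$
\mathcal L=\rho\Big(-\tfrac12\langle w,Aw\rangle+\langle y,w-Pz\rangle+\tfrac12\|w-Pz\|^2\Big). \tag{4}
$$

The $z$-update does not in general minimize $\mathcal L$. It minimizes

$$
\tilde{\mathcal L}:=\mathcal L+\tfrac\rho2\|(I-P)z\|^2
=\rho\Big(-\tfrac12\langle w,Aw\rangle+\langle y,w-z\rangle+\tfrac12\|w-z\|^2\Big). \tag{5}
$$

We write $\mathcal L^t$ and $\tilde{\mathcal L}^t$ for the values at $(w^t,z^t,y^t)$.

### 4.2 Discussion

In this notation, [1, Assumption 2] reads

$$
\rho d_j\ge\lambda_j+\sqrt{\lambda_j^2+8d_j\operatorname{tr}(K_j^3)/\lambda_j}\qquad\text{for all }j. \tag{6}
$$

Under (6), [1, Theorem 2] asserts that

$$
\mathcal L^{t+1}-\mathcal L^t\le-\frac\rho2\|P\Delta z\|^2
-\sum_j\Big(\frac{c_j}2-\frac{4\operatorname{tr}(K_j^3)}\rho\Big)\|\Delta\alpha_j\|^2, \tag{7}
$$

where $c_j\ge(\rho d_j-\lambda_j)\lambda_j$. The other case for $c_j$ listed there is excluded by (6).

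Three steps of the proof in [1] are invalid.

1. The proof of [1, Lemma 3] uses $\|b\|^2-\|b'\|^2\le\|b-b'\|^2$, which fails for $b'=b/2\ne0$.
2. The proof of [1, Lemma 4] bounds the Frobenius norm of a matrix by the norm of the sum of its columns. This fails when the columns cancel.
3. The constant $c_j$ is used as a lower bound for the Hessian $\rho d_jK_j-2K_j^2$. That matrix has the smaller eigenvalue $(\rho d_j-2\lambda_j)\lambda_j$.

The third step affects only a constant. Each of the first two loses a term, which the next section restores.

## 5 Convergence Analysis

We use the following condition on the penalty.

**Assumption 1.** $\rho\ge\rho_*$.

This is weaker than (6): because $\operatorname{tr}(K_j^3)\ge\lambda_j^3$, the right side of (6) is at least $4\lambda_j$. It also makes (2) well defined.

**Theorem 1.** *Under Assumption 1, for any data, network and initial point, and for every $t\ge1$,*

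$$
\tilde{\mathcal L}^{t+1}-\tilde{\mathcal L}^t\le
-\frac\rho2\|\Delta z\|^2-\sum_j\Delta\alpha_j^\top M_j\Delta\alpha_j
+\rho\|(P-Q)z^t\|^2, \tag{8}
$$

*where*

$$
M_j=\frac{K_j(\rho d_jI+2K_j)(\rho d_jI-4K_j)}{2\rho d_j}\succeq0.
$$

*Equality holds if no normalization occurs at time $t+1$.*

Apart from its constants, (8) differs from (7) in two terms. The term added in (5) measures the part of $z_q$ that node $j$ cannot represent. The last term of (8) measures how far the vectors $P_jz_q$, $q\in\Omega_j$, are from their mean. It is nonnegative, so (8) alone does not give convergence.

For convergence we use the spectral gap

$$
\gamma=\min\{\|w-Rw\|^2:\ w\in\mathcal W,\ \|w\|=1\}\in[0,1],
$$

which depends on the data and the network but not on $\rho$.

**Theorem 2.** *Suppose that $\gamma\rho>\rho_*$, and put $v^t=w^t-y^t$. For any initial point and every $t\ge1$,*

$$
\|v^{t+1}\|^2-\|v^t\|^2\le-\Big(1-\frac{\rho_*}{\gamma\rho}\Big)\|w^t-z^t\|^2. \tag{9}
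$$

*Consequently $\alpha_j^t\to0$ and $z_j^t\to0$ for all $j$, and $\mathcal L^t\to0$.*

Both theorems rest on one identity, which also appears in [1].

**Lemma 3.** *For $t\ge1$, we have $Qy^t=Aw^t$.*

*Proof.* By (3), $Qy^{t}=w^{t}-Q(z^{t-1}-y^{t-1})=w^t-(I-A)w^t$. ∎

*Proof of Theorem 1.* We follow $\tilde{\mathcal L}/\rho$ through the updates of $w$, $y$ and $z$.

As a function of $w\in\mathcal W$, it is quadratic with Hessian $I-A$, and by (3) it is stationary at $w^{t+1}$. The first update therefore changes it by $-\frac12\langle\Delta w,(I-A)\Delta w\rangle$.

The second update changes it by $\langle\Delta y,w^{t+1}-Pz^t\rangle=\|\Delta y\|^2$. Lemma 3 gives $Q\Delta y=A\Delta w$, and (3) gives $(I-Q)\Delta y=-(P-Q)z^t$. Hence

$$
\|\Delta y\|^2=\|A\Delta w\|^2+\|(P-Q)z^t\|^2.
$$

As a function of $z$, it now equals $\frac12\|s-z\|^2$ plus a constant, where $s=w^{t+1}+y^{t+1}$. The third update changes it by

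$$
-\tfrac12\|\Delta z\|^2+\langle s-z^{t+1},z^t-z^{t+1}\rangle.
$$

The inner product is nonpositive because $z^{t+1}=\Pi_{\mathcal B}s$. It vanishes if no normalization occurs, since then $z^{t+1}=Rs$.

Add the three changes and multiply by $\rho$. The terms in $\Delta w$ combine to

$$
-\tfrac\rho2\langle\Delta w,(I+A)(I-2A)\Delta w\rangle=-\sum_j\Delta\alpha_j^\top M_j\Delta\alpha_j,
$$

which gives (8). ∎

At $t=0$ we have $Q\Delta y=Aw^1$. The same proof then gives (8) with $\rho(\|Aw^1\|^2-\|A\Delta w\|^2)$ added on the right.

*Proof of Theorem 2.* We omit the superscript $t$. Since $0\in\mathcal B$ and $z=\Pi_{\mathcal B}(w+y)$, we have $\langle w+y-z,z\rangle\ge0$. By (3), $v^{t+1}=P(z-y)$. Therefore

$$
\|v^{t+1}\|^2\le\|z-y\|^2+2\langle w+y-z,z\rangle
=\|v\|^2-\|w-z\|^2+2\langle w,y\rangle.
$$

By Lemma 3, $2\langle w,y\rangle=2\langle w,Aw\rangle\le(\rho_*/\rho)\|w\|^2$. Also $\gamma\|w\|^2\le\|w-Rw\|^2\le\|w-z\|^2$. This proves (9).

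Summing (9) shows that $v^t$ is bounded and $w^t-z^t\to0$. Hence $w^t\to0$, $z^t\to0$, and $y^t$ is bounded. Thus $\mathcal L^t\to0$ by (4), and $\alpha_j^t\to0$ because $K_j$ is invertible. ∎

Two corollaries show how much of the conclusions of [1] survives. The first concerns monotonicity. It applies to complete bipartite networks, including stars, and to complete networks with self-loops. These are essentially the global consensus setting of [3].

**Corollary 4.** *Let Assumption 1 hold, and suppose that any two nodes with a common neighbor have the same neighbor set. Then $\tilde{\mathcal L}^t$ is nonincreasing for $t\ge1$ and converges. If in addition all $V_j$ coincide, the same holds for $\mathcal L^t$.*

*Proof.* Suppose $y^t\in\mathcal W$, as is true for $t=0$. Then $z_q^t$ depends on $q$ only through $\Omega_q$, so it is the same for all $q\in\Omega_j$. Thus $Pz^t=Qz^t$ and $y^{t+1}\in\mathcal W$. By induction, the last term of (8) always vanishes.

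Lemma 3 now gives $y^t=Aw^t$ for $t\ge1$, so

$$
\tilde{\mathcal L}^t=\tfrac\rho2\langle w^t-z^t,(I+A)(w^t-z^t)\rangle-\tfrac\rho2\langle z^t,Az^t\rangle.
$$

This is bounded below because $\mathcal B$ is bounded. If all $V_j$ coincide, then $Pz^t=z^t$ and $\mathcal L^t=\tilde{\mathcal L}^t$. ∎

The second corollary concerns large penalties. Its hypothesis on the spaces $V_j$ holds for a strictly positive definite kernel and distinct samples, since the features are then linearly independent.

**Corollary 5.** *Suppose that the network is connected and $V_j\cap V_k=\{0\}$ for $j\ne k$. For all sufficiently large $\rho$, the sequence $\mathcal L^t$ converges from every initial point. Unless the network is a star, $\gamma>0$, and all $\alpha_j^t$ tend to zero whenever $\rho>\rho_*/\gamma$.*

*Proof.* Let $w\in\mathcal W$ satisfy $w=Rw$. If distinct nodes $j$ and $k$ share a neighbor, then $\Phi_j\alpha_j=\Phi_k\alpha_k$, so both vanish. Hence $\gamma>0$ and Theorem 2 applies, unless some node $c$ shares a neighbor with no other node. In that case $\Omega_q=\{c\}$ for every $q\in\Omega_c$, and by connectivity the network is a star centered at $c$.

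On a star, (3) and (4) split into two independent parts, indexed by the pairs $(c,q)$ and by the pairs $(j,c)$. The preceding proofs apply to each part separately. In the first part $z_q\in V_c$, so $\mathcal L=\tilde{\mathcal L}$, and this converges as in Corollary 4. If there is only one leaf, the second part is of the same kind. Otherwise its gap is positive by the previous paragraph, and Theorem 2 applies to it. ∎

## 6 Counterexamples

### 6.1 Setting

In both examples, every node has one sample and two neighbors. Thus $K_j=1$ and $A=aQ$, where $a=1/\rho$. Condition (6) becomes

$$
\rho\ge\frac{1+\sqrt{17}}2,\qquad\text{equivalently}\qquad\rho-1-\frac4\rho\ge0.
$$

The coefficient $c_j/2-4/\rho$ in (7) is at least $\rho-\frac12-\frac4\rho>0$. The right side of (7) is therefore nonpositive.

**The triangle.** Three mutually adjacent nodes hold unit features $\phi_1,\phi_2,\phi_3$ with pairwise inner product $\kappa\in(0,1)$. This is realized by the kernel $e^{-\|x-x'\|^2}$ on the vertices of an equilateral triangle with side $\sqrt{\log(1/\kappa)}$. We start from $\alpha_j^0=1/4$.

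**The cycle.** Twelve nodes on a cycle hold the same sample, with feature $\phi_0$. We take $\rho=4$ and start from $\alpha_j^0=\varepsilon\cos(\pi j/6)$.

### 6.2 Results

**Theorem 6.** *The algorithm (2) behaves as follows.*

1. *For every $\rho$ satisfying (6), the triangle with $\kappa=(\rho-2)/(\rho+1)$ has $\mathcal L^{t+1}>\mathcal L^t$ for all $t\ge1$. In particular, (7) is false.*
2. *For each fixed $\kappa\in(0,1)$ and all sufficiently large $\rho$, the triangle violates (7) at every $t\ge1$.*
3. *On the cycle, (6) holds, but $\mathcal L^t$ does not converge for any sufficiently small $\varepsilon>0$.*

*Proof of 1 and 2.* Put

$$
m=\frac{1+\kappa}2,\qquad\delta=1-m(1+a),\qquad\theta=1-\frac\delta{1-a}.
$$

In part 1, $\delta=a/2$. In part 2, $\delta\to1-m$ as $\rho\to\infty$. In both cases $0<\delta<\frac12<1-a$, so $0<\theta<1$.

By symmetry, all $\alpha_j^t$ equal one number $\omega_t$, and the two multipliers at each node agree. The first iteration gives $\omega_1=m/(4(1-a))\in(0,\frac12)$. For $t\ge1$, Lemma 3 gives $y^t=aw^t$, so

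$$
\hat z_q^t=(1+a)\,\omega_t\,\frac{\phi_j+\phi_k}2,\qquad\text{where }\Omega_q=\{j,k\}.
$$

If $0<\omega_t<\frac12$, no normalization occurs and $Pz^t=(1-\delta)w^t$. Then (3) gives $\omega_{t+1}=\theta\omega_t$. By induction, these relations hold for all $t\ge1$. Since $\|w^t\|^2=6\omega_t^2$, formula (4) yields

$$
\mathcal L^t=3\rho\,(\delta^2+2a\delta-a)\,\omega_t^2.
$$

In part 1 this equals $-3\big(1-\frac5{4\rho}\big)\omega_t^2$, which increases strictly to zero.

For part 2, divide (7) by $3\rho\omega_t^2$ and let $\rho\to\infty$, so that $\theta\to m$. The left side is

$$
(\delta^2+2a\delta-a)(\theta^2-1)\ \longrightarrow\ -(1-m)^2(1-m^2).
$$

The right side is at most

$$
-(1-\theta)^2\big[(1-\delta)^2+1-\tfrac a2-4a^2\big]\ \longrightarrow\ -(1-m)^2(1+m^2).
$$

Neither expression depends on $t$, and the first limit is strictly larger than the second. ∎

*Proof of 3.* Define the families

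$$
g_{jq}=\cos(\pi j/6)\,\phi_0,\qquad
h_{jq}=\tfrac{\sqrt3}2\cos(\pi q/6)\,\phi_0,\qquad
u=h-\tfrac34g.
$$

Averaging $\cos(\pi j/6)$ over the two neighbors of a node multiplies it by $\sqrt3/2$. Hence $Rg=h$, $Qh=\frac34g$, $Qu=0$ and $Ru=\frac14h$. Also $P=I$, $\|g\|^2=12$ and $\|h\|^2=9$.

As long as no normalization occurs, (3) gives, for $t\ge1$,

$$
w^t=\omega_tg,\qquad y^t=\tfrac14\omega_tg-\beta_tu,\qquad
z^t=\zeta_th,\qquad\zeta_t=\tfrac14(5\omega_t-\beta_t).
$$

Here $\omega_1=\beta_1=\varepsilon$, $\omega_{t+1}=\zeta_t-\omega_t/3$ and $\beta_{t+1}=\beta_t+\zeta_t$. In matrix form,

$$
\begin{pmatrix}\omega_{t+1}\\\beta_{t+1}\end{pmatrix}
=\begin{pmatrix}11/12&-1/4\\5/4&3/4\end{pmatrix}
\begin{pmatrix}\omega_t\\\beta_t\end{pmatrix}.
$$

This matrix has determinant $1$ and trace $5/3$, so it is similar to a rotation. The orbit is therefore bounded by a constant times $\varepsilon$, and for small $\varepsilon$ no normalization ever occurs. Moreover, the orbit returns arbitrarily close to each of its points infinitely often.

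Using $\langle w^t+y^t,z^t\rangle=\|z^t\|^2$ and $\langle w^t,y^t\rangle=\frac14\|w^t\|^2$ in (4), we obtain

$$
\mathcal L^t=30\omega_t^2-18\zeta_t^2.
$$

We have $(\omega_1,\zeta_1)=(\varepsilon,\varepsilon)$ and $(\omega_2,\zeta_2)=(2\varepsilon/3,\varepsilon/3)$. Thus $\mathcal L^1=12\varepsilon^2$ and $\mathcal L^2=\frac{34}3\varepsilon^2$ are two distinct limit points of the sequence. ∎

For a numerical instance of part 1, take $\rho=4$ and $\kappa=2/5$. Then $\alpha_j^1=7/30$ and $\alpha_j^2=7/36$, and the Lagrangian rises from about $-0.112$ to about $-0.078$.

The iterates depend continuously on $\alpha^0$. Hence $\mathcal L^2>\mathcal L^1$ on an open set of initial points, and random initialization does not rescue (7). Part 3, in contrast, is claimed only for the stated initial point.

The examples also show that both corrections in Theorem 1 are needed. On the triangle, $(P-Q)z^t=0$ and yet $\mathcal L$ increases, so $\tilde{\mathcal L}$ cannot be replaced by $\mathcal L$. On the cycle, $\tilde{\mathcal L}=\mathcal L$ is not monotone, so the last term of (8) cannot be dropped.

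## 7 Conclusion

The descent theorem of [1] is false, and its assumption on the penalty does not ensure that the augmented Lagrangian converges. Writing the algorithm in terms of orthogonal projections gives a short proof of the correct inequality (8). It also gives a short proof of convergence when $\gamma\rho>\rho_*$, although the limit is then zero.

These results do not contradict the experiments in [1], which use varying penalties and a similarity score that ignores the length of $\alpha_j$. We leave open when the normalized local directions approximate the principal component, and when the iterates have a nonzero limit on a general network.
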